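# Bayes-Optimal Classification under Fairness Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair classifier is learned from $n$ labeled examples, and is then judged by a statistical audit of $N$ later decisions. When $N$ is comparable to $n$, the audit can detect the estimation error. We determine the exact asymptotic risk of the best decision procedure that is flagged no more often than a perfectly fair classifier. We do so for the usual standard-deviation tests and for the class of all tests. The results cover five group fairness measures and any number of groups, with or without the protected attribute at decision time, and need no smoothness or margin conditions. The optimal risk solves a Neyman–Pearson problem with an additional quadratic constraint. The fair Bayes risk is attainable if and only if $N/n$ does not exceed an explicit threshold. Beyond it, thresholding rules give way to randomized ramps. A single algorithm attains the optimum by cancelling the predictable part of the sampling noise, which makes room for its estimation error.

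## 1 Introduction

Claims of unfair treatment are commonly examined with significance tests. Courts in the United States have long regarded a gap of more than two or three standard deviations as evidence of discrimination [2], and audits of machine learning systems use permutation, Wald and sequential tests of group parity [3, 8, 9]. An audit does not observe the population disparity. It observes a record of decisions, and asks whether a fair classifier could have produced it.

The theory of optimal fair classification starts from the population. Zeng, Dobriban and Cheng [23] used the generalized Neyman–Pearson lemma to derive the most accurate classifier at a given level of disparity. It is a group-wise thresholding rule, which their FairBayes algorithm estimates from data. Later work obtained minimax rates and finite-sample bounds on the disparity [14, 16, 25].

These results do not tell us whether a learned rule passes its audit. The disparity can be learned to within order $n^{-1/2}$, and an audit of $N$ decisions resolves disparities of order $N^{-1/2}$. When $N/n\to\rho\in(0,\infty)$, the outcome depends on exact constants. In this paper, we ask for the most accurate procedure among those that, for every distribution, are flagged no more often than a fair classifier.

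Applying a learned classifier to each person separately does not work, because its estimation error is added to the sampling noise that the auditor allows for. However, part of that noise is predictable from the features of the people being classified. A procedure that sees the whole cohort can cancel this part. We show that the best attainable risk is determined by whether the variance removed covers the variance added.

The contributions are the following.

- **The optimal risk.** Theorem 4.3 gives its exact value for every $\rho$ and every regular distribution. The lower bound holds at each distribution and for all procedures.
- **A sharp threshold.** If the fair Bayes-optimal classifier is unique and deterministic, its risk is attainable exactly when the limit of $N/(N+n)$ is at most an explicit fraction of explained variance (Corollary 4.4). In a simple example with equalized odds, the condition is $N\le n/8$.
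- **The optimal classifier.** Theorem 4.6 gives its form on both sides of the threshold.
- **An algorithm.** AuditBayes attains the optimal risk. In its version for all tests, the entire record converges in total variation to that of a randomly chosen, exactly fair classifier, uniformly over all distributions.

## 2 Related Literature

Fair Bayes-optimal classifiers were studied in [4, 6, 13, 17] and unified in [23, 24]. Finite-sample results include generalization bounds [21], distribution-free control of disparity with high probability [14, 16], and minimax rates [14, 25]. In regression, ranks give exact demographic parity on average over the training sample [5]. These guarantees concern the law of one future decision. An audit depends on the joint law of $N$ decisions, which share one estimation error.

Work on auditing mostly designs tests for a given classifier [3, 8, 9]. Ferrara et al. [10] bring statistical significance into training through a regularizer. Others study providers who manipulate the audited sample or model [11, 22]. Our auditor sees the true and complete record. To our knowledge, the best accuracy compatible with passing such an audit has not been determined before.

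We use several known ideas. Control variates built from unlabeled data are standard in missing-data and semi-supervised inference [1, 18, 26]. Gao and Gronsbell [12] use semi-supervised estimation to sharpen audits of a fixed classifier, and their influence functions are the residuals in our formula for standard audits. Cancelling the predictable part of a randomization is the idea of balanced sampling [7]. Our lower bounds use Le Cam's local asymptotic theory [20], and we pass from weak convergence to total variation by a smoothing argument of the kind in [19].

## 3 Preliminary and Notations

Let $(X,A,Y)\sim P$. The feature $X$ lies in a standard Borel space, the protected attribute $A$ takes finitely many values (at least two), and $Y\in\{0,1\}$. We write $Z$ for the information available at decision time: $Z=(X,A)$ in the *aware* setting, and $Z=X$ in the *blind* setting.

A randomized classifier is a measurable function $f$ with values in $[0,1]$. It predicts $\widehat Y_f=1$ with probability $f(Z)$, and has risk $R(f)=P(\widehat Y_f\ne Y)$. A fairness measure assigns each individual to a *cell* $C\in\{1,\dots,m\}$ and constrains the rates $w_c(f)=\mathbb E[f(Z)\mid C=c]$.

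**Definition 3.1 (Fair classifier).** Let $L$ be a proper linear subspace of $\mathbb R^m$ containing the all-ones vector. A classifier is *fair* if $w(f)\in L$. The vectors $u\in L^\perp$ are called *contrasts*. The *fair Bayes risk* is $R^\star=\min\{R(f):f\text{ fair}\}$.

| Measure | Cell $C$ | Quantity that must not depend on $a$ |
|---|---|---|
| Demographic parity | $A$ | $w_a$ |
| Equality of opportunity | $(A,Y)$ | $w_{a,1}$ |
| Predictive equality | $(A,Y)$ | $w_{a,0}$ |
| Overall accuracy equality, as in [23] | $(A,Y)$ | $w_{a,1}-w_{a,0}$ |
| Equalized odds | $(A,Y)$ | $(w_{a,0},w_{a,1})$ |

**Definition 3.2 (Procedure).** A procedure receives $n$ labeled draws from $P$, and the values $Z_1,\dots,Z_N$ of a *cohort* of $N$ further independent draws. Using any rule, possibly randomized, it outputs decisions $\widehat Y_1,\dots,\widehat Y_N\in\{0,1\}$. Its risk is
$$\mathrm{Risk}_N(P)=\frac1N\sum_{i=1}^N P(\widehat Y_i\neq Y_i).$$

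Throughout, $N\to\infty$ and $n=n_N$ satisfies $N/n\to\rho\in(0,\infty)$.

The auditor sees the *record* $(C_i,\widehat Y_i)_{i\le N}$. Let $F_{p,w}$ be the law of $N$ independent pairs with $C\sim p$ and $\widehat Y\mid C\sim\mathrm{Bernoulli}(w_C)$. A fair classifier produces such a record, with $w\in L\cap[0,1]^m$. We call these laws *fair records*.

Let $\hat p_c$ be the fraction of the cohort in cell $c$, and $\widehat W_c$ the average decision in that cell. For a contrast $u$, put
$$T_u=\sqrt N\,u^\top\widehat W,\qquad \hat\sigma_u^2=\sum_c u_c^2\,\widehat W_c(1-\widehat W_c)/\hat p_c .$$
We set $\widehat W=0$ and $\hat\sigma_u=0$ if some cell is empty. The standard audit raises a flag if $|T_u|>\tau\hat\sigma_u$. A general audit is any function $\phi$ from records to $[0,1]$, giving the probability of a flag.

**Definition 3.3 (Compliance).** With $\Phi$ the standard normal distribution function, define
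$$\Delta_N^{\rm std}(P)=\sup_{u\in L^\perp,\ \tau>0}\big\{P(|T_u|>\tau\hat\sigma_u)-2\Phi(-\tau)\big\},$$
$$\Delta_N^{\rm all}(P)=\sup_\phi\Big\{\mathbb E_P\phi-\sup_{\text{fair records }F}\mathbb E_F\phi\Big\}.$$
For $\bullet\in\{{\rm std},{\rm all}\}$, a procedure is *$\bullet$-compliant* if $\sup_P\Delta_N^\bullet(P)\to0$, where the supremum is over all distributions.

**Notations.** We write $p_c=P(C=c)$, $\pi_c(z)=P(C=c\mid Z=z)$ and $\eta(z)=P(Y=1\mid Z=z)$. Norms and inner products of functions are those of $L^2(P)$. With $e_c$ the $c$-th unit vector, let $v(c)=e_c/p_c$ and $v_u(c)=u_c/p_c$. We write $x^{\otimes2}=xx^\top$, and $I(\cdot)$ for an indicator.

Whenever we evaluate accuracy at $P$, we assume that all $p_c>0$. We call $P$ *regular* if, in addition, $\pi_1,\dots,\pi_m$ are linearly independent in $L^2(P)$. In the aware setting, this is automatic for demographic parity. For the other four measures, it says that $\eta$ is not constant within any group.

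## 4 Bayes-Optimal Classifier under Audits

Call a procedure *classifier-based* if it learns a classifier from the labeled sample and applies it independently to each member of the cohort. FairBayes is of this type, as are the usual pre-, in- and post-processing methods. Such procedures cannot be both compliant and useful.

**Proposition 4.1.** Consider demographic parity, equality of opportunity, predictive equality or equalized odds. If a classifier-based procedure is compliant in either sense, then at every $P$ with $0<\eta(Z)<1$ almost surely,
$$\liminf_N\mathrm{Risk}_N(P)\ge\min\{P(Y=0),P(Y=1)\}.$$

General procedures can do much better. For a classifier $f$ and a contrast $u$, define
$$\psi_u(z,c)=\{f(z)-w_c(f)\}\,v_u(c),\qquad \mu_u(z)=\mathbb E[v_u(C)\mid Z=z].$$
The function $\psi_u$ is the influence function of the disparity $u^\top w(f)$. Each class of audits has a space of admissible control variates:
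$$\mathcal K^{\rm std}=\{k\in L^2(P_Z):\mathbb Ek(Z)=0\},\qquad \mathcal K^{\rm all}=\{k\in L^2(P_Z):\mathbb E[k(Z)\mid C]=0\}.$$

**Definition 4.2 (Audit capacity).** Let $k_u$ be the orthogonal projection of $\psi_u$ onto $\mathcal K^\bullet$. The *capacity* $\kappa^\bullet(f)\in[0,\infty]$ is the supremum of all $\rho\ge0$ such that
$$\rho\,\|\psi_u-k_u\|^2\ \le\ \|k_u\|^2+\mathbb E\big[f(1-f)\mu_u^2\big]\qquad\text{for all }u\in L^\perp. \tag{1}$$
The *audited Bayes risk* is
$$R_\rho^\bullet(P)=\min\{R(f): f\text{ is fair and }\kappa^\bullet(f)\ge\rho\}. \tag{2}$$

Constant classifiers have infinite capacity, and Lemma A.1 shows that the minimum is attained.

**Theorem 4.3.** Let $\bullet\in\{{\rm std},{\rm all}\}$.

(a) Every $\bullet$-compliant procedure satisfies $\liminf_N\mathrm{Risk}_N(P)\ge R_\rho^\bullet(P)$ at every $P$.

(b) Algorithm 1, with $M_N\to\infty$ sufficiently slowly, is $\bullet$-compliant. It satisfies $\mathrm{Risk}_N(P)\to R_\rho^\bullet(P)$ at every regular $P$. The sequence $M_N$ does not depend on $P$.

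(c) For $\bullet={\rm all}$, the record of Algorithm 1 is within $o(1)$ in total variation of a mixture over $w$ of the fair records $F_{p,w}$, uniformly in $P$.

Condition (1) compares two variances. The right side is the part of the variance of $T_u$ that the procedure can cancel, because it comes from the observed features and from the procedure's own coin flips. The left side is the variance added by estimating the rest from the labeled sample.

The two classes of audits differ because a general auditor can also compare the disparity with the cell counts. A control variate with nonzero cell means makes these correlated, whereas in a fair record they are uncorrelated.

For equalized odds, part (c) says that the whole vector $(\widehat Y_i)$ is asymptotically independent of the whole vector $(A_i)$ given $(Y_i)$. For aware demographic parity, $\psi_u\in\mathcal K^{\rm all}$, so the capacity is infinite and audits cost nothing. In general, there is a threshold.

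**Corollary 4.4.** (a) We have $R_\rho^\bullet=R^\star$ if and only if some fair Bayes-optimal classifier has capacity at least $\rho$. If that classifier is unique and deterministic, the condition is
$$\lim\frac{N}{N+n}\ \le\ \omega^\bullet:=\inf_{u\in L^\perp:\ \psi_u\ne0}\frac{\|k_u\|^2}{\|\psi_u\|^2}, \tag{3}$$
where an empty infimum is read as one.

(b) Consider equality of opportunity, predictive equality or equalized odds, and suppose $0<\eta<1$ almost surely. Then $R_\rho^\bullet\to\min\{P(Y=0),P(Y=1)\}$ as $\rho\to\infty$.

Compliance refers to all significance levels. The next result shows that the threshold (3) is visible at each fixed level.

**Proposition 4.5.** Suppose the fair Bayes-optimal classifier at $P$ is unique and deterministic. For this classifier, let $u$ be a contrast with $\psi_u\neq0$ and $\omega_u:=\|\mathbb E[\psi_u\mid Z]\|^2/\|\psi_u\|^2<1$. Suppose that a procedure is consistent at $P$: its risk tends to $R^\star$, and $\mathrm{dist}(\widehat W,L)\to0$ in probability. Then for every $\tau>0$,
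$$\liminf_N\ \sup_{P'}\ P'(|T_u|>\tau\hat\sigma_u)\ \ge\ 2\Phi\left(-\frac{\tau}{\sqrt{(1+\rho)(1-\omega_u)}}\right).$$

The right side exceeds the nominal level exactly when $\rho/(1+\rho)>\omega_u$. Finally, we describe the minimizers of (2). Write $[x]_0^1=\min\{1,\max\{0,x\}\}$.

**Theorem 4.6.** Let $P$ be regular, and let $f$ attain (2). There are $J\ge0$ nonzero contrasts $u_1,\dots,u_J$ and a polynomial $G$ of degree at most two with the following property. Put
$$s(z)=\sum_{j=1}^J\mathrm{Var}\big(v_{u_j}(C)\mid Z=z\big),\qquad \ell(z)=2\eta(z)-1+G(\pi(z)).$$
Then, almost surely,
$$f(z)=\begin{cases}\big[\ell(z)/s(z)\big]_0^1, & s(z)>0,\\ I(\ell(z)>0), & s(z)=0,\ \ell(z)\ne0.\end{cases}$$
If $R_\rho^\bullet>R^\star$, then $J\ge1$.

**Remark 4.7.** Consider aware equality of opportunity with two groups, and suppose $R_\rho^\bullet>R^\star$. Write $\eta_a(x)=\eta(x,a)$. Theorem 4.6 gives polynomials $G_a$ of degree at most two such that
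$$f(x,a)=\left[\frac{G_a(\eta_a(x))}{\eta_a(x)\{1-\eta_a(x)\}}\right]_0^1\qquad\text{whenever }0<\eta_a(x)<1.$$
This is continuous in $\eta_a(x)$. If the scores have positive densities on $(0,1)$, then no nonconstant deterministic classifier is optimal. In the population problem of [23], by contrast, the optimal classifier is deterministic under this density condition.

## 5 AuditBayes: Cohort-Balanced Fair Classification

**Step 1.** We first choose a *design*. It consists of a classifier $f$, three $\mathbb R^m$-valued functions $k,\mu,b$ of $z$, a vector $w\in L\cap[0,1]^m$, and positive semidefinite matrices $\Xi,\Lambda$ with $\mathrm{range}(\Lambda)\subset L$. The functions $k$ and $\mu$ are control variates, and $b$ is used to steer the rates. Put
$$\Psi(z,c)=\{f(z)-w_c\}v(c),\qquad \Sigma_0(w)=\mathrm{diag}\{w_c(1-w_c)/p_c\},$$
$$\Sigma=(1+\rho)\,\mathbb E(\Psi-k)^{\otimes2}+\mathbb E\big[f(1-f)(v-\mu)^{\otimes2}\big].$$
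The *design equations* are
$$\mathbb E[f\mid C=c]=w_c,\qquad \mathbb E[b\mid C=c]=e_c\quad(c\le m),\qquad \Sigma+\Xi=\Sigma_0(w)+\Lambda, \tag{4}$$
together with $\mathbb Ek=0$ for standard audits, or $\mathbb E[k\mid C=c]=0$ for every $c$ for all audits.

A design is *$(M,\varepsilon)$-valid* for $P$ if the entries of $k,\mu,b,\Xi,\Lambda$ are bounded by $M$, all $p_c\ge1/M$, and each scalar design equation holds to within $\varepsilon$.

Reserve $n_0=\lfloor\sqrt n\rfloor$ labeled points as a pilot sample, with empirical law $\widehat P$, and let $\varepsilon_N=n_0^{-1/6}$. Fix nested finite partitions $\Pi_j$ that generate the Borel sets of the range of $Z$. Choose $j_N\to\infty$ with $|\Pi_{j_N}|\le\sqrt{n_0}$. We search among designs whose functions are constant on the atoms of $\Pi_{j_N}$.

**Step 2.** Let $\mathbb P_N$ and $\mathbb P'$ denote averages over the cohort and over the remaining labeled points. Let $w'(g)$ be the vector of cell averages of $g$ over those labeled points, and let $\widehat J$ have columns $w'(b_1),\dots,w'(b_m)$. Draw provisional decisions $B_i\sim\mathrm{Bernoulli}(f(Z_i))$ and a vector $\xi\sim\mathcal N(0,\Xi)$, independently. Solve
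$$\widehat J\theta=w-w'(f)-(\mathbb P_N-\mathbb P')k-\mathbb P_N\{(B-f)\mu\}+\xi/\sqrt N. \tag{5}$$
The right side corrects the rates of $f$, cancels the two predictable noise terms, and restores any variance that was removed in excess.

> **Algorithm 1: AuditBayes**
>
> **Input:** Labeled sample, cohort $Z_1,\dots,Z_N$, audit class, and an integer $M_N\ge3$. Set $\gamma=1/M_N$.
>
> **Step 1:** Among the $\Pi_{j_N}$-measurable designs that are $(M_N,\varepsilon_N)$-valid for $\widehat P$, choose one whose classifier has the least risk under $\widehat P$. If there is none, output all zeros.
>
> **Step 2:** Solve (5). Set $\theta=0$ if a labeled cell is empty, $\widehat J$ is singular, or $\sup_z|\theta^\top b(z)|>\gamma/2$.
>
> **Output:** Independent draws $\widehat Y_i\sim\mathrm{Bernoulli}(q_i)$, where $q_i=\gamma+(1-2\gamma)\{B_i+\theta^\top b(Z_i)\}$.

The rest of the cohort affects an individual's decision only through the small correction $\theta$.

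## 6 A Worked Example

Consider the aware setting with two groups, and let $\eta$ be uniform on $(0,1)$ in each group. The unconstrained Bayes classifier $f=I(\eta>1/2)$ has true positive rate $3/4$ and false positive rate $1/4$ in both groups. It is therefore fair, and fairness has no cost in the population.

**Equality of opportunity.** Within each group, $\psi_u$ is a multiple of $(f-3/4)Y$. This variable has second moment $3/32$. Its conditional mean $(f-3/4)\eta$ has second moment $1/24$. Removing the projection on $\mathrm{span}\{1,\eta\}$ leaves $1/48$. Hence $\omega^{\rm std}=4/9$ and $\omega^{\rm all}=2/9$.

**Equalized odds.** Within each group, $\psi_u$ is a combination of
$$\psi_\pm=(f-3/4)Y\pm(f-1/4)(1-Y).$$
Each has second moment $3/16$. They have opposite parity under $(\eta,Y)\mapsto(1-\eta,1-Y)$, so they are orthogonal, and so are their projections. For $\psi_+$, the explained fractions are $7/9$ for standard audits and $1/3$ for all audits. For $\psi_-$, the conditional mean is $|\eta-1/2|-1/4$, which has second moment $1/48$ and is orthogonal to $1$ and $\eta$. Hence $\omega^{\rm std}=\omega^{\rm all}=1/9$.

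By (3), the largest ratios $N/n$ at which a compliant procedure attains the Bayes risk are as follows.

| Measure | Standard audits | All audits |
|---|---|---|
| Demographic parity | $\infty$ | $\infty$ |
| Equality of opportunity | $4/5$ | $2/7$ |
| Equalized odds | $1/8$ | $1/8$ |

If $N=4n$, Proposition 4.5 shows that a nominal 5% test of one equalized odds contrast flags any consistent procedure with limiting worst-case probability at least 35%.

## 7 Summary and Discussion

We have determined the accuracy that can be attained when fairness is judged by a statistical audit. A labeled sample supports a number of Bayes-optimal decisions proportional to its size, and the constant is the capacity $\kappa$ of the fair Bayes-optimal classifier.

This also determines how often labels must be collected. Suppose that cohorts are audited separately, and that the labels of each cohort arrive before the next cohort does. To retain the fair Bayes risk, the labeled sample can grow by a factor of at most $1+\kappa$ per round. A fixed number $J$ of rounds then serves, asymptotically, up to $\{(1+\kappa)^J-1\}n$ people.

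Several questions remain. Our results are asymptotic: we give no rate of convergence and no explicit choice of $M_N$. The partitions in Step 1 serve to prove universal consistency, and a practical version would use learned scores. The upper bound needs regularity and access to the whole cohort, while the lower bound also covers procedures that decide sequentially. Finally, our audits test exact parity. An audit with a fixed positive tolerance poses a different problem, since a learner can stay strictly inside the tolerance.

## References

[1] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.

[2] *Castaneda v. Partida*, 430 U.S. 482 (1977).

[3] B. Chugg, S. Cortes-Gomez, B. Wilder, A. Ramdas. Auditing fairness by betting. arXiv:2305.17570.

[4] E. Chzhen, C. Denis, M. Hebiri, L. Oneto, M. Pontil. Leveraging labeled and unlabeled data for consistent fair binary classification. *NeurIPS*, 2019.

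[5] E. Chzhen, N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. *Ann. Statist.*, 2022.

[6] S. Corbett-Davies, E. Pierson, A. Feller, S. Goel, A. Huq. Algorithmic decision making and the cost of fairness. *KDD*, 2017.

[7] J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.

[8] C. DiCiccio, S. Vasudevan, K. Basu, K. Kenthapadi, D. Agarwal. Evaluating fairness using permutation tests. arXiv:2007.05124.

[9] A. Ferrara, F. Cozzi, A. Perotti, A. Panisson, F. Bonchi. Size-adaptive hypothesis testing for fairness. arXiv:2506.10586.

[10] A. Ferrara, A. Panisson, F. Cozzi, A. Perotti, F. Bonchi. Overcoming the resolution limit: significance-aware regularization for intersectional fairness. arXiv:2611.15427.

[11] K. Fukuchi, S. Hara, T. Maehara. Faking fairness via stealthily biased sampling. *AAAI*, 2020.

[12] J. Gao, J. Gronsbell. Reliable fairness auditing with semi-supervised inference. arXiv:2505.12181.

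[13] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[14] X. Hou, L. Zhang. Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.

[15] E. Lehmann, J. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[16] P. Li, J. Zou, L. Zhang. FaiREE: fair classification with finite-sample and distribution-free guarantee. arXiv:2211.15072.

[17] A. Menon, R. Williamson. The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*, 2018.

[18] J. Robins, A. Rotnitzky, L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

[19] A. Röllin, N. Ross. Local limit theorems via Landau–Kolmogorov inequalities. *Bernoulli*, 2015.

[20] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

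[21] B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017.

[22] T. Yan, C. Zhang. Active fairness auditing. arXiv:2206.08450.

[23] X. Zeng, E. Dobriban, G. Cheng. Bayes-optimal classifiers under group fairness. arXiv:2202.09724.

[24] X. Zeng, G. Cheng, E. Dobriban. Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817.

[25] X. Zeng, G. Cheng, E. Dobriban. Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216.

[26] A. Zhang, L. Brown, T. Cai. Semi-supervised inference: general theory and estimation of means. *Ann. Statist.*, 2019.

# Appendix

**Additional notation.** We write $\Rightarrow$ for convergence in law and $\mathrm{TV}$ for total variation distance. For any classifier $f$, let
$$Q(f,u)=\rho\|\psi_u-k_u\|^2-\|k_u\|^2-\mathbb E[f(1-f)\mu_u^2].$$
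This is a quadratic form in $u\in L^\perp$, whose matrix we denote by $Q(f)$. Condition (1) reads $Q(f)\preceq0$. Computing $\mathbb E[(\widehat Y_f-w_C(f))^2v_u(C)^2]$ in two ways gives
$$\sigma_u^2(f):=u^\top\Sigma_0(w(f))u=\|\psi_u\|^2+\mathbb E[f(1-f)v_u^2]. \tag{6}$$

## A Auxiliary Lemmas

We use two classical results.

*Le Cam's third lemma* [20, Lemma 6.4 and Theorem 6.6]. Suppose that $(U_N,\log dP_N'/dP_N)\Rightarrow(U,D)$ under $P_N$, with $\mathbb Ee^D=1$. Then under $P'_N$, the law of $U_N$ converges to that of $U$ reweighted by $e^D$.

*Generalized Neyman–Pearson lemma* [15, Theorem 3.6.1]. Suppose that a classifier minimizes $\mathbb E[fg_0]$ subject to finitely many constraints $\mathbb E[fg_j]=c_j$, where the $g_j$ are integrable and $(c_j)$ is interior to the set of attainable values. Then there are constants $t_j$ such that, almost surely, $f=1$ where $g_0+\sum_jt_jg_j<0$, and $f=0$ where this function is positive.

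**Lemma A.1.** The minimum in (2) is attained. Moreover, $f_\lambda=1/2+\lambda(f-1/2)$ satisfies
$$Q(f_\lambda,u)=\lambda^2Q(f,u)-\tfrac14(1-\lambda^2)\|\mu_u\|^2. \tag{7}$$
If $P$ is regular, then $\|\mu_u\|>0$ for $u\ne0$.

*Proof.* Let $\nu_u=\mathbb E[w_C(f)v_u(C)\mid Z]$, so that $\mathbb E[\psi_u\mid Z]=f\mu_u-\nu_u$. Put $d_u=\mathbb E[\psi_u\mid Z]-k_u$. For standard audits, $d_u=0$. For all audits, $d_u$ is the projection of $\psi_u$ on $\mathrm{span}\{\pi_c\}$. Pythagoras' identity gives
$$Q(f,u)=\rho\,\mathbb E\,\mathrm{Var}(\psi_u\mid Z)-\mathbb E[f\mu_u^2-2f\mu_u\nu_u+\nu_u^2]+(1+\rho)\|d_u\|^2. \tag{8}$$
The first term is convex and continuous in $f\in L^2$. The other two are weakly continuous on bounded sets, because $w(f)$ and $d_u$ are bounded linear functions of $f$ of finite rank. The feasible set is therefore weakly compact, and $R$ is weakly continuous on it.

For (7), replacing $f$ by $f_\lambda$ multiplies $\psi_u$ and $k_u$ by $\lambda$, and $f_\lambda(1-f_\lambda)=\lambda^2f(1-f)+(1-\lambda^2)/4$. The last claim follows from $\mu_u=\sum_cu_c\pi_c/p_c$. ∎

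**Lemma A.2.** Let $S_N,\tilde S_N$ be random vectors in $\mathbb Z^m$. Suppose that, for some deterministic $a_N$, the vectors $(S_N-a_N)/\sqrt N$ and $(\tilde S_N-a_N)/\sqrt N$ have the same weak limit. Suppose also that $\mathrm{TV}(S_N,S_N+x)\le K\|x\|_1/\sqrt N$ for all $x\in\mathbb Z^m$, and likewise for $\tilde S_N$. Then $\mathrm{TV}(S_N,\tilde S_N)\to0$.

*Proof.* Couple the vectors so that $\|S_N-\tilde S_N\|_1/\sqrt N\to0$ in probability. Let $U$ be independent of them and uniform on $\{1,\dots,\lceil\beta\sqrt N\rceil\}^m$. Adding $U$ changes each law by at most $Km\beta+o(1)$. Also,
$$\mathrm{TV}(S_N+U,\tilde S_N+U)\le\mathbb E\min\big\{1,\|S_N-\tilde S_N\|_1/(\beta\sqrt N)\big\}\to0.$$
Let $\beta\downarrow0$. ∎

## B Proofs of the Lower Bounds

### B.1 Local perturbations

Fix $P$. Let $h(z,c)$ and $h_0(c)$ be bounded with mean zero, and take $h_0=0$ for standard audits. For $t\in\mathbb R$ and large $N$, let $P_t=(1+th/\sqrt N)P$. Define the experiment $\mathbf P_{N,t}$ by drawing the labeled sample from $P_t$, and the cohort from the law proportional to $(1+th_0/\sqrt N)P_t$.

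A Taylor expansion gives, under $\mathbf P_{N,0}$,
$$\log\frac{d\mathbf P_{N,t}}{d\mathbf P_{N,0}}=tG_N-\frac{t^2}2\mathcal I+o_P(1), \tag{9}$$
where
$$G_N=\frac1{\sqrt N}\Big\{\sum_{\rm labeled}h+\sum_{\rm cohort}(h+h_0)\Big\}\Rightarrow\mathcal N(0,\mathcal I),\qquad \mathcal I=\frac{\|h\|^2}\rho+\|h+h_0\|^2.$$

**Lemma B.1.** For a compliant procedure, every contrast $u$, every $t$, and all $\tau,\epsilon>0$,
$$\limsup_N\mathbf P_{N,t}\big(|T_u|>\tau(\hat\sigma_u+\epsilon)\big)\le2\Phi(-\tau).$$

*Proof.* For standard audits, apply compliance at $P_t$.

For all audits, call the event $E$, and let $\alpha=2\Phi(-\tau)$. Let $\Omega_N$ be the event $\min_c\hat p_c\ge\min_cp_c/2$. Under any fair record, the probability of $E$ given the cells is at most $\alpha+o(1)$ on $\Omega_N$, uniformly. Indeed, along any sequence on which $\hat p$ and $w\in L$ converge, the central limit theorem gives $T_u\Rightarrow\mathcal N(0,\sigma^2)$, and $\hat\sigma_u\to\sigma$ in probability, for some $\sigma\ge0$.

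Let $\Gamma_N$ be the likelihood ratio of $\mathbf P_{N,t}$ with respect to sampling all data from $P_t$. It depends only on $C_1,\dots,C_N$, and has a bounded second moment under $P_t$. For $K>0$, consider the audit
$$\phi=\frac12+\frac{\min(\Gamma_N,K)\,I(\Omega_N)\,\{I(E)-\alpha\}}{2K}.$$
Its expectation is at most $1/2+o(1)$ under every fair record. By compliance, the same holds under $P_t$. Letting $N\to\infty$ and then $K\to\infty$, uniform integrability gives $\limsup_N\mathbb E_{P_t}[\Gamma_N\{I(E)-\alpha\}]\le0$. ∎

### B.2 Proof of Theorem 4.3(a)

We extract a random limiting classifier from the decisions, and show that it is almost surely feasible in (2). Pass to a subsequence along which the risk converges to its lower limit.

**The limiting classifier.** For bounded $g$, let $\mathcal M_N(g)=N^{-1}\sum_i\widehat Y_ig(Z_i)$. Choose a countable $\mathbb Q$-vector space $\mathcal G$ of bounded functions that is dense in $L^1(P_Z)$. Along a subsequence, $(\mathcal M_N(g))_{g\in\mathcal G}$ converges in law.

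Since $\mathcal M_N(g)\le\mathbb P_Ng_+$, the limit is almost surely $\mathbb Q$-linear and bounded above by $\mathbb Eg_+$. It thus extends to $L^1$, and has the form $g\mapsto\int fg\,dP_Z$ for a random $f$ with $0\le f\le1$. The bound $\mathbb E|\mathcal M_N(g)-\mathcal M_N(g')|\le\mathbb E|g-g'|$ extends the joint convergence to any finite collection of bounded functions.

Let $\mathcal F_N$ be generated by the labeled sample, $Z_1,\dots,Z_N$, and the decisions. Given $\mathcal F_N$, the pairs $(C_i,Y_i)$ are independent with laws $P(\cdot\mid Z_i)$. Hence
$$\mathrm{Risk}_N(P)=\mathbb E[\mathbb P_N\eta+\mathcal M_N(1-2\eta)]\to\mathbb ER(f).$$

Put $\bar w_c=\mathcal M_N(\pi_c)/\mathbb P_N\pi_c$. The sum $\sum_i(\widehat Y_i-\bar w_c)I(C_i=c)$ has conditional mean zero and conditional variance at most $N$. Therefore $\widehat W-\bar w=O_P(N^{-1/2})$, and
$$T_u=\sqrt N\,u^\top\bar w+\frac1{\sqrt N}\sum_i(\widehat Y_i-\bar w_{C_i})v_u(C_i)+o_P(1). \tag{10}$$
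In particular, $\widehat W\Rightarrow w(f)$ and $\hat\sigma_u\Rightarrow\sigma_u(f)$, jointly with $\mathcal M_N$. So far we have not used compliance. Lemma B.1 with $t=0$ now shows that each $T_u$ is tight, so $f$ is almost surely fair.

**The noise that cannot be cancelled.** Fix $u,h,h_0$. Let
$$\chi_i=(\widehat Y_i-\bar w_{C_i})v_u(C_i)+h(Z_i,C_i)+h_0(C_i),\qquad H_N=\frac1{\sqrt N}\sum_i\{\chi_i-\mathbb E[\chi_i\mid\mathcal F_N]\}.$$
By (10), $T_u+G_N=V_N+H_N+o_P(1)$ for an $\mathcal F_N$-measurable $V_N$. This variable is tight, because the other three are.

Since $\widehat Y_i\in\{0,1\}$, the conditional variance $s_N^2$ of $H_N$ is a polynomial in $\bar w$. Its coefficients have the form $\mathbb P_Ng+\mathcal M_N(g')$ for fixed bounded $g,g'$. It therefore converges, jointly with $\mathcal M_N$, to
$$s^2(f)=\|\psi_u+h+h_0\|^2-\big\|\mathbb E[\psi_u+h+h_0\mid Z]\big\|^2+\mathbb E[f(1-f)(v_u^2-\mu_u^2)]. \tag{11}$$
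The expectations in (11) are over $(Z,C)$, with $f$ held fixed.

The $\chi_i$ are bounded and conditionally independent. Thus the conditional characteristic function of $H_N$ at $x$ differs from $\exp(-x^2s_N^2/2)$ by $o(1)$. Along a further subsequence, the decisions and $(T_u,G_N,V_N,H_N)$ have a joint limit $(f,T,G,V,H)$ with
$$T+G=V+H,\qquad H\mid(f,V)\sim\mathcal N(0,s^2(f)).$$

**Comparison of tails.** Let $\mathbf P_t$ be this limit law reweighted by $\exp(tG-t^2\mathcal I/2)$. By (9), Le Cam's third lemma, the portmanteau theorem, and Lemma B.1 with $\epsilon\downarrow0$,
$$\mathbf P_t\big(|T|>\tau\sigma_u(f)\big)\le2\Phi(-\tau)\qquad\text{for all }t,\tau>0.$$
Fix $\beta>0$. Under $\mathbf P_t$, the variable $|T|\,I(\sigma_u(f)\le\beta)$ is stochastically dominated by the absolute value of an $\mathcal N(0,\beta^2)$ variable. Its moment generating function at $t$ is thus at most $2e^{t^2\beta^2/2}$. Undoing the reweighting and integrating out $H$ gives
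$$\mathbb E\Big[\exp\Big\{tV+\frac{t^2}2\big(s^2(f)-\beta^2-\mathcal I\big)\Big\}\,I(\sigma_u(f)\le\beta)\Big]\le2.$$
Let $t\to\infty$. By Fatou's lemma, $s^2(f)\le\beta^2+\mathcal I$ almost surely on $\{\sigma_u(f)\le\beta\}$. Taking all rational $\beta$ gives $s^2(f)\le\sigma_u^2(f)+\mathcal I$ almost surely.

By (6), (11) and $\langle\psi_u,h_0\rangle=0$, this inequality is
$$2\langle\psi_u,h\rangle-\big\|\mathbb E[\psi_u+h+h_0\mid Z]\big\|^2-\mathbb E[f(1-f)\mu_u^2]\le\|h\|^2/\rho. \tag{12}$$

**The least favorable perturbation.** Statement (12) concerns only the law of $f$, which the further subsequence did not change. It therefore holds almost surely for a countable dense set of triples $(u,h,h_0)$ at once. By continuity, it holds simultaneously for all contrasts, all mean-zero $h\in L^2(P_{Z,C})$, and all allowed $h_0$. We may now choose these depending on $f$.

Let $r=\psi_u-k_u$ and $h=\rho r$. For standard audits, $\mathbb E[r\mid Z]=0$ and $h_0=0$. For all audits, $\mathbb E[r\mid Z]$ lies in $\mathrm{span}\{\pi_c\}$ and has mean zero. So there is a mean-zero $h_0$ with $\mathbb E[h_0(C)\mid Z]=-(1+\rho)\mathbb E[r\mid Z]$.

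In both cases $\mathbb E[\psi_u+h+h_0\mid Z]=k_u$ and $\langle\psi_u,h\rangle=\rho\|r\|^2$. Thus (12) becomes (1). It follows that $R(f)\ge R_\rho^\bullet(P)$ almost surely. ∎

### B.3 Proof of Proposition 4.1

Let $\hat f_N$ be the learned classifier. Repeat Section B.2 with $h_0=0$, with $\mathcal F_N$ generated only by the labeled sample and $\hat f_N$, and with $\mathcal M_N(g)=\int\hat f_Ng\,dP_Z$ and $\bar w=w(\hat f_N)$.

Expansion (10) still holds. Given $\mathcal F_N$, the $\chi_i$ are now independent, identically distributed and centered. In place of (11), their limiting variance is
$$s^2(f)=\sigma_u^2(f)+2\langle\psi_u,h\rangle+\|h\|^2.$$
The comparison of tails gives $2\langle\psi_u,h\rangle\le\|h\|^2/\rho$ for all $u$ and $h$, almost surely. The choice $h=\rho\psi_u$ shows that $\psi_u=0$ for every contrast.

Since $f$ is fair, $f(Z)$ is then constant almost surely under demographic parity. It is constant on $\{Y=1\}$ under equality of opportunity or equalized odds, and on $\{Y=0\}$ under predictive equality. Because $0<\eta<1$, it is constant almost surely in every case, which gives the bound. ∎

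### B.4 Proof of Proposition 4.5

Let $f^\star$ be the fair Bayes-optimal classifier, and take any subsequence. By consistency, a limiting classifier from Section B.2 is fair and has expected risk $R^\star$. It therefore equals $f^\star$ almost surely. Since $f^\star$ is deterministic, $\mathbb P_N|\widehat Y-f^\star|\to0$ in probability.

Put $r=\psi_u-\mathbb E[\psi_u\mid Z]$. Comparing conditional variances in (10) gives
$$T_u=V_N+H_N+o_P(1),\qquad V_N=\sqrt N\,u^\top\bar w,\qquad H_N=\sqrt N\,\mathbb P_Nr.$$
Also $\hat\sigma_u\to\|\psi_u\|$ in probability. Let $G_N'=N^{-1/2}\sum_{\rm labeled}r$. Along a further subsequence, $(V_N,G_N',H_N)\Rightarrow(V,G',H)$, where $V$ may be infinite and $H\sim\mathcal N(0,\|r\|^2)$ is independent of $(V,G')$.

Apply (9) with $h=r$ and $h_0=0$. In the limit under $P_t$, the variable $H$ has law $\mathcal N(t\|r\|^2,\|r\|^2)$ and is still independent of $(V,G')$. The likelihood ratio of $(V,G')$ is $\exp\{tG'-t^2\|r\|^2/(2\rho)\}$.

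Give $t$ the prior $\mathcal N(0,\beta^2)$. Its posterior given $(V,G')$ is normal with variance $(\|r\|^2/\rho+\beta^{-2})^{-1}$. Hence $H$ given $(V,G')$ is normal, with a deterministic variance that tends, as $\beta\to\infty$, to
$$(1+\rho)\|r\|^2=(1+\rho)(1-\omega_u)\|\psi_u\|^2.$$
A normal variable of given variance is least likely to leave a symmetric interval when its mean is zero. So $\sup_t\mathbf P_t(|V+H|>\tau\|\psi_u\|)$ is at least the stated bound. The portmanteau theorem completes the proof. ∎

## C Proof of Theorem 4.3(b) and (c)

Define the *discrepancy* of a record to be $\Delta_N^{\rm std}$ for standard audits. For all audits, define it as the total variation distance to the set of mixtures over $w$ of the fair records $F_{p,w}$. This distance is an upper bound on $\Delta_N^{\rm all}$. Both discrepancies are convex in the law of the record, and vanish when all decisions are zero.

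### C.1 Valid designs pass the audit

**Lemma C.1.** Fix $M$ and $\gamma\in(0,1/2)$, and let $\varepsilon'_N\to0$. Run Step 2 and the output step with a fixed design that is $(M,\varepsilon'_N)$-valid for $P$. Then the discrepancy tends to zero, uniformly over such distributions and designs. The risk is at most $R(f)+2\gamma$.

*Proof.* The risk bound follows from $|q_i-B_i|\le3\gamma/2$.

Take any sequence of distributions and valid designs, and suppress their dependence on $N$. By passing to subsequences, assume that $p,w,\Sigma,\Xi,\Lambda$ converge. Put $\lambda=1-2\gamma$ and $w^\gamma=\gamma\mathbf 1+\lambda w\in L$.

**Expansion.** Let $w^N(g)$ be the vector of cohort cell averages of $g$. By (4) and Chebyshev's inequality, $\widehat J$ tends in probability to the identity, and the right side of (5) is $o_P(1)$. Hence (5) is used with probability tending to one, and $\theta=o_P(1)$. Since $w^N(b_j)-w'(b_j)=O_P(N^{-1/2})$,
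$$w^N(\theta^\top b)=\widehat J\theta+o_P(N^{-1/2}).$$

Let $\Psi^\circ=\{f-w_C(f)\}v(C)$. Linearizing the cell averages gives
$$w^N(f)-w'(f)=(\mathbb P_N-\mathbb P')\Psi^\circ+o_P(N^{-1/2}).$$
Let $k^\circ=k-\mathbb Ek$ for standard audits, and $k^\circ=k-\mathbb E[k\mid C]$ for all audits. Both $\Psi^\circ-\Psi$ and $k^\circ-k$ are uniformly $O(\varepsilon_N')$. In particular, $(\mathbb P_N-\mathbb P')(k-k^\circ)=o_P(N^{-1/2})$.

Write $\widehat Y_i=I(U_i\le q_i)$ with independent uniform $U_i$. Put $q_i^\circ=\gamma+\lambda B_i$ and $Y_i^\circ=I(U_i\le q_i^\circ)$. Given everything except the $U_i$, the variables $(\widehat Y_i-q_i)-(Y_i^\circ-q_i^\circ)$ are independent and centered, with variances $O(\|\theta\|)$. Their contribution to the cell averages is therefore $o_P(N^{-1/2})$. Substituting (5), we obtain
$$
\begin{aligned}
\sqrt N(\widehat W-w^\gamma)={}&\lambda\sqrt N(\mathbb P_N-\mathbb P')(\Psi^\circ-k^\circ)+\lambda\sqrt N\,\mathbb P_N\{(B-f)(v-\mu)\}\\
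&+\lambda\xi+\sqrt N\,\mathbb P_N\{(Y^\circ-q^\circ)v\}+o_P(1).
\end{aligned}
\tag{13}
$$

The four main terms are uncorrelated. Apart from the independent Gaussian $\xi$, they form a normalized sum of bounded contributions, independent across individuals. By the central limit theorem and (4), expression (13) is asymptotically centered normal with covariance
$$\lambda^2\{\Sigma_0(w)+\Lambda\}+\gamma(1-\gamma)\,\mathrm{diag}(1/p_c)=\Sigma_0(w^\gamma)+\lambda^2\Lambda. \tag{14}$$

**Standard audits.** For every contrast, $u^\top w^\gamma=0$ and $\Lambda u=0$. Also $\Sigma_0(w^\gamma)$ is uniformly positive definite. Hence $T_u/\hat\sigma_u\Rightarrow\mathcal N(0,1)$ along every sequence of unit contrasts. The limit distribution function is continuous, so the convergence is uniform in $\tau$. Thus $\Delta_N^{\rm std}\to0$.

**All audits.** Each cohort summand in (13) now has mean zero given $C_i$. The same normal limit therefore holds conditionally on $\mathbf C=(C_1,\dots,C_N)$. Precisely, there are sets of cell vectors with probability tending to one such that the conditional convergence holds along every sequence drawn from these sets. We choose them so that $\hat p-p\to0$ and the remainder in (13) is conditionally negligible. Fix such a sequence.

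Draw $\zeta\sim\mathcal N(0,\Lambda)$, and let $W=w^\gamma+\lambda\zeta/\sqrt N$. Replace $W$ by $w^\gamma$ if it falls outside $[\gamma/2,1-\gamma/2]^m$. Then $W\in L$, so conditionally independent draws $\tilde Y_i\sim\mathrm{Bernoulli}(W_{C_i})$ give a mixture of fair records. Given $\mathbf C$, their centered and scaled cell averages have the same normal limit, with covariance (14).

Given $\mathbf C$, the laws of $(\widehat Y_i)$ and $(\tilde Y_i)$ are both invariant under permutations within cells. Their total variation distance thus equals that between their vectors $S,\tilde S$ of cell totals.

Conditionally on everything except the final coin flips, the coordinates of $S$ are independent sums of Bernoulli variables with parameters in $[\gamma/2,1-\gamma/2]$. Such a sum is log-concave, so its distance from its unit shift equals its largest atom. If its variance is $\varsigma^2$, Fourier inversion bounds this atom by
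$$\frac1{2\pi}\int_{-\pi}^{\pi}\exp\{-2\varsigma^2\sin^2(x/2)\}\,dx=O(1/\varsigma).$$
Here $\varsigma^2\ge\gamma N\hat p_c/4$. Averaging, and using the triangle inequality, gives $\mathrm{TV}(S,S+x)\le K\|x\|_1/\sqrt N$ given $\mathbf C$. The same argument applies to $\tilde S$. By Lemma A.2, the conditional distance between $S$ and $\tilde S$ tends to zero. Averaging over $\mathbf C$ finishes the proof. ∎

### C.2 Nearly optimal designs exist

**Lemma C.2.** Let $P$ be regular and $\epsilon>0$. There is a design, measurable with respect to some $\Pi_j$, that solves the design equations exactly and has $R(f)\le R_\rho^\bullet(P)+\epsilon$.

*Proof.* Let $\mathcal S$ be the space of functions that are measurable with respect to some $\Pi_j$. It is dense in $L^2(P_Z)$. By regularity, $g\mapsto w(g)$ maps $L^2(P_Z)$ onto $\mathbb R^m$. Its restriction to $\mathcal S$ is then also onto, which provides $b$.

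For $g\in L^2(P_Z)$, put $g_j=\mathbb E[g\mid\Pi_j]$ and
$$\tilde g_j=g_j+\{w(g)-w(g_j)\}^\top b. \tag{15}$$
Then $\tilde g_j\in\mathcal S$ has the same cell means as $g$. Moreover, $\tilde g_j\to g$ in $L^2$, and $\tilde g_j-g_j\to0$ uniformly.

Take a minimizer of (2), and shrink it toward $1/2$ with $\lambda<1$ close to one. By Lemma A.1, the resulting fair classifier $f$ has $Q(f)\prec0$. It is bounded away from $0$ and $1$, and has risk at most $R_\rho^\bullet+\epsilon/2$. Let $w=w(f)$, let $k$ be the coordinatewise projection of $\Psi$ on $\mathcal K^\bullet$, and let $\mu=\mathbb E[v(C)\mid Z]$. By (6),
$$u^\top\{\Sigma-\Sigma_0(w)\}u=Q(f,u)<0\qquad\text{for all }u\in L^\perp\setminus\{0\}.$$

Replace $f,k,\mu$ by their approximations (15). For large $j$, the new $f$ takes values in $[0,1]$ and has risk at most $R_\rho^\bullet+\epsilon$. The linear design equations still hold exactly, and $\Sigma_0(w)-\Sigma$ remains positive definite on $L^\perp$.

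Let $\Lambda$ be a large multiple of the orthogonal projector onto $L$. By the Schur complement criterion, $\Xi=\Sigma_0(w)+\Lambda-\Sigma$ is positive definite. This completes the design. ∎

### C.3 Completion of the proof

Consider the law of $(C,Y)$ together with the atom of $\Pi_{j_N}$ containing $Z$. It has at most $2m\sqrt{n_0}$ support points. Its expected total variation distance from its pilot estimate is therefore $O(n_0^{-1/4})$. The event $E_N$ that this distance is at most $n_0^{-1/5}$ has probability tending to one, uniformly in $P$.

Fix $M$. For designs bounded by $M$ and cell probabilities at least $1/(2M)$, the terms of the design equations are Lipschitz in this distance, with a constant depending only on $M,m,\rho$. Since $n_0^{-1/5}=o(\varepsilon_N)$, there is an $N_0(M)$ with the following property. On $E_N$, for $N\ge N_0(M)$, every $\Pi_{j_N}$-measurable design that is $(M,\varepsilon_N)$-valid for $\widehat P$ is $(2M,2\varepsilon_N)$-valid for $P$.

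Let $a_N(M)$ be the supremum of the discrepancy over all distributions and all $(2M,2\varepsilon_N)$-valid designs, with $\gamma=1/M$. Lemma C.1 gives $a_N(M)\to0$ for each $M\ge3$. Choose $M_N\to\infty$ so slowly that $a_N(M_N)\to0$ and, eventually, $N\ge N_0(M_N)$.

The pilot sample is independent of the other data. By convexity, the discrepancy of Algorithm 1 is at most $a_N(M_N)+P(E_N^c)$, which tends to zero uniformly in $P$. This proves compliance and part (c).

Now fix a regular $P$, and a design from Lemma C.2. On $E_N$, for large $N$, this design is a candidate in Step 1. The selected classifier then has risk at most $R_\rho^\bullet+\epsilon+2n_0^{-1/5}$. Step 2 and the output step add at most $2/M_N$. Since $\epsilon$ is arbitrary, $\limsup_N\mathrm{Risk}_N(P)\le R_\rho^\bullet(P)$. Part (a) gives the reverse inequality. ∎

## D Proofs of Corollary 4.4 and Theorem 4.6

*Proof of Corollary 4.4.* The first claim in (a) holds because the minimum in (2) is attained. For deterministic $f$, condition (1) reads $\rho(\|\psi_u\|^2-\|k_u\|^2)\le\|k_u\|^2$, which rearranges to (3).

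For (b), the value $R_\rho^\bullet$ is nondecreasing in $\rho$, and is at most the risk of the best constant. Let $f$ be a weak limit of minimizers along a sequence $\rho\to\infty$. It is fair. For each fixed $u$, the right side of (1) is bounded, so the minimizers satisfy
$$\mathbb E\,\mathrm{Var}(\psi_u\mid Z)\le\|\psi_u-k_u\|^2=O(1/\rho).$$
By weak lower semicontinuity, each $\psi_u$ of $f$ is almost surely a function of $Z$.

For equality of opportunity or equalized odds, consider the contrasts supported on the cells with $Y=1$. Then $\psi_u=0$ on $\{Y=0\}$, an event with positive probability given $Z$. Hence $\psi_u=0$ almost surely, and $f$ is constant as in Section B.3. For predictive equality, exchange the labels. ∎

*Proof of Theorem 4.6.* The map $g\mapsto Q(g)$ is a continuous quadratic polynomial on $L^2(P_Z)$. Let $\bar Q(g)=Q(f)+DQ(f)[g-f]$ be its linearization at $f$. Differentiating (7) at $\lambda=1$ gives
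$$u^\top\bar Q(f_{1/2})u=-\|\mu_u\|^2/4.$$
Thus the fair classifier $f_{1/2}$ satisfies $\bar Q(f_{1/2})\prec0$.

No fair $g$ has both $\bar Q(g)\prec0$ and $R(g)<R(f)$. Otherwise, for small $\epsilon>0$,
$$Q(f+\epsilon(g-f))=(1-\epsilon)Q(f)+\epsilon\bar Q(g)+O(\epsilon^2)\preceq0,$$
contradicting the optimality of $f$. By the separating hyperplane theorem, there are $s_0\ge0$ and $S\succeq0$, not both zero, such that
$$s_0\{R(g)-R(f)\}+\mathrm{tr}\{S\bar Q(g)\}\ge0\qquad\text{for all fair }g.$$
The choice $g=f_{1/2}$ excludes $s_0=0$, so we take $s_0=1$. The choice $g=f$ gives $\mathrm{tr}\{SQ(f)\}=0$. Hence $f$ minimizes the affine functional $R(g)+\mathrm{tr}\{S\bar Q(g)\}$ over fair classifiers. If $S=0$, then $R(f)=R^\star$. Write $2\rho S=\sum_{j=1}^Ju_ju_j^\top$ with nonzero contrasts $u_j$.

By (8), the $L^2$ gradient of $Q(\cdot,u)$ at $f$ is
$$2\rho f\,\mathrm{Var}(v_u\mid Z)-2\rho\,\mathrm{Cov}\big(v_u,w_C(f)v_u\mid Z\big)-\mu_u^2+2\mu_u\nu_u+2(1+\rho)\mu_ud_u,$$
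plus a linear combination of the $\pi_c$ that comes from differentiating $w(f)$. Every term after the first is a polynomial of degree at most two in $\pi(Z)$.

The classifiers $1/2+\theta^\top b$, with $b$ from Lemma C.2 and $\theta$ small, show that zero is interior to the attainable values of the fairness constraints. The generalized Neyman–Pearson lemma therefore applies, and adds one more linear combination of the $\pi_c$. The total gradient is $sf-\ell$, with $s$ and $\ell$ as in the theorem. Almost surely, $f=1$ where $sf<\ell$, and $f=0$ where $sf>\ell$. This is the stated form. ∎
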